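# Optimal running times for perfect sampling from independent candidates without a minimal state

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perfect sampler of Corcoran and Tweedie for the independent Metropolis-Hastings chain needs a bound $M$ on the ratio of the unnormalized target to the candidate density. It makes $M/Z$ evaluations on average, where $Z$ is the unknown normalizing constant. We show that if a bound $K$ on the normalized ratio is also known, then order $K\log(1+M/(KZ))$ evaluations suffice, so a poor choice of $M$ is paid for only logarithmically. For atomless candidates and $K\ge2$, no exact sampler working from the same two bounds improves on this order at any target.

We then allow unbounded ratios, assuming known upper bounds on $Z$ and on a Rényi divergence of order $p\in(1,\infty)$. For atomless candidates, and targets satisfying these bounds with room to spare, the mean cost is necessarily infinite. For such targets we determine the optimal truncated means up to a factor depending on $p$, and the optimal constant in the $n^{-(1-1/p)}$ tail of the running time exactly.

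*MSC:* 65C05; 60J22; 68Q25

*Keywords:* Perfect sampling; Independence sampler; Rejection sampling; Bernoulli factory; Rényi divergence

## 1. Introduction

### 1.1. Perfect sampling from independent candidates

A perfect sampling algorithm returns, after a random but finite time, a point whose law is exactly the target. Corcoran and Tweedie (2002) obtained one for the independent Metropolis-Hastings (IMH) chain, using the backward coupling of Propp and Wilson (1996). Their algorithm requires that the ratio of target to candidate be bounded, and that the state maximizing this ratio, the "minimal state", be known. They identify the second requirement as its main drawback.

In this paper we determine what it costs to do without these requirements, when a bound on the divergence between target and candidate is available together with a crude bound on the scale of the target.

We first fix notation and describe the one tool we need. Section 2 gives the algorithms and matching lower bounds, and Section 3 gives examples. The longest construction is deferred to the Appendix.

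Let $Q$ be the candidate distribution on a space $\mathsf X$, with density $q$, and let $h$ be an unnormalized target density which vanishes wherever $q$ does. Put
$$W=h/q,\qquad Z=\mathsf E W\in(0,\infty),\qquad w=W/Z,\qquad \pi(\mathrm dy)=w(y)Q(\mathrm dy).$$
Expectations of functions of $W$ are taken under $Q$. The candidate is *overdispersed* if $\beta_0=1/\sup w>0$.

Theorem 2.2 of Corcoran and Tweedie (2002) states that the backward coupling time is then geometric with parameter $\beta_0$. If one knows only that $W\le M$, an artificial state of weight $M$ can replace the minimal state, and the mean becomes $M/Z$. This is the cost of rejection sampling, to which the algorithm is equivalent (Murray, 2004).

A *perfect sampler for a class* $\mathcal C$ of weight functions is a randomized procedure which knows $Q$ and $\mathcal C$, and learns about $W$ only by evaluating it at points of its choice. For every $W\in\mathcal C$ it must halt almost surely and return a draw from $\pi$. Its running time $T$ is the number of evaluations. We require the returned point to be among those evaluated, which costs at most one extra evaluation. Our algorithms evaluate $W$ only at independent draws from $Q$. Our lower bounds allow any adaptive choice of points, and assume that $Q$ has no atoms.

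We prove three results.

1. Suppose that $W\le M$ and $w\le K$, with $M$ and $K\ge2$ known. At every such target, the optimal mean running time is of order $K\log(1+M/(KZ))$ (Theorem 2.3). The earlier cost $M/Z$ is the limiting case $K\to\infty$.
2. Suppose instead that $Z\le\bar Z$ and $\mathsf Ew^p\le K^{p-1}$, with $\bar Z$, $K$ and $1<p<\infty$ known. Put $\alpha=1-1/p$. There is a perfect sampler for which $\mathsf E(T\wedge n)$ is at most of order $K\log(1+\bar Z/Z)+K^\alpha n^{1/p}$. This, or the trivial bound $n$ if smaller, is optimal whenever $Z\le\bar Z/2$ and $\|w\|_p\le K^\alpha/2$ (Theorem 2.4).
3. In the same class, at every target with $Z<\bar Z$, the infimum of $\limsup n^\alpha\mathsf P(T>n)$ over all perfect samplers is $(K^{p-1}-\mathsf Ew^p)^{1/p}/\Gamma(1/p)$ (Theorem 2.5).

Earlier methods for unknown or unbounded weights mostly give up exact draws. Caffo et al. (2002) estimate the supremum as they go. Block and Polyanskiy (2023) and Shin et al. (2026) study approximate rejection sampling. Deligiannidis et al. (2024) obtain polynomial convergence rates for the IMH chain, and unbiased estimators, under moment conditions on $w$.

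The exact methods closest to ours write the target as a mixture and correct the mixture weights with a Bernoulli factory. This idea is due to Asmussen et al. (1992). It was developed for regenerative chains by Blanchet and Meng (2005) and Flegal and Herbei (2012), and for chains with an artificial atom by Lee et al. (2014). We use it throughout. Our contribution is the particular constructions and the matching upper and lower bounds on their running times.

### 1.2. Bernoulli factories

An $x$-*coin* is a source of independent flips showing heads with probability $x$. A Bernoulli factory turns such a coin, with $x$ unknown, into an $f(x)$-coin (Keane and O'Brien, 1994). We use Theorem 1 of Huber (2016):

*Given $c>1$ and $\gamma\in(0,1)$, there is an algorithm which, whenever $cx\le1-\gamma$, produces one flip of a $cx$-coin from at most $9.5c/\gamma$ flips of an $x$-coin on average.*

Factories for quotients go back to Nacu and Peres (2005). We need a version with no known lower bound on the denominator. Its first step is the Bernoulli race of Dughmi et al. (2021).

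**Lemma 1.1.** *Let $\gamma\in(0,1)$ be known. Given an $x$-coin and a $y$-coin with $y>0$ and $x\le(1-\gamma)y$, one can flip an $(x/y)$-coin using at most $152/(\gamma y)$ flips on average.*

**Proof.** Repeatedly choose one of the two coins at random and flip it, until heads appears. The last coin used is the $x$-coin with probability $r=x/(x+y)$, and the mean number of flips is at most $2/y$.

Since $2r\le1-\gamma/2$, Huber's algorithm gives a $2r$-coin from at most $38/\gamma$ such races on average. Now draw $k\ge1$ with probability $2^{-k}$, and report heads if $k$ flips of the $2r$-coin all show heads. This has probability $\sum_{k\ge1}r^k=x/y$, and $k$ has mean 2. □

Our coins will themselves have random costs. The decision to flip a coin depends only on earlier flips, so by Wald's identity the mean total cost is at most the mean number of flips times the larger of the two mean costs per flip. We use this without further comment.

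## 2. Perfect sampling without the minimal state

### 2.1. Slices and hidden sets

Fix $z_0>0$, and for $i\in\mathbb Z$ put
$$z_i=2^iz_0,\qquad m_i=\mathsf E(W\wedge z_i),\qquad v_i=m_i-m_{i-1},\qquad \theta_i=v_i/m_i .$$
Since $W\wedge z_i\le2(W\wedge z_{i-1})$, we always have $\theta_i\le1/2$. When $v_i>0$, *slice* $i$ is the probability measure
$$\pi_i=v_i^{-1}\,(W\wedge z_i-W\wedge z_{i-1})\,Q .$$

A *trial at level* $i$ draws $Y\sim Q$ and an independent uniform variable $U$ on $[0,1]$. It is a *hit* if $Uz_i<W(Y)$, and an *upper hit* if also $U>1/2$. These events have probabilities $m_i/z_i$ and $v_i/z_i$, and given an upper hit, $Y$ has law $\pi_i$.

Thus running trials until the first upper hit gives a draw from $\pi_i$, at mean cost $z_i/v_i$. Running them until the first hit, and asking whether it is an upper hit, gives a $\theta_i$-coin at mean cost $z_i/m_i$.

**Lemma 2.1.** *Let $\xi_i$, $i\in\mathbb Z$, be independent Bernoulli variables with means $\theta_i$. Then $I=\max\{i:\xi_i=1\}$ is almost surely a well-defined integer, and*
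$$\mathsf P(I\le i)=m_i/Z. \tag{1}$$
*A draw from $\pi_I$ has law $\pi$.*

**Proof.** The probability that $\xi_k=0$ for all $k>i$ is $\prod_{k>i}m_{k-1}/m_k=m_i/Z$. This tends to 1 as $i\to\infty$ and to 0 as $i\to-\infty$. Hence $I$ is well defined and $\mathsf P(I=i)=v_i/Z$. Finally, $\sum_i v_i\pi_i=WQ$. □

Our first two algorithms generate the $\xi_i$ from the top down, with fresh randomness at each level. By (1), level $i$ is reached with probability $m_i/Z$. The final draw from slice $i$ contributes $(v_i/Z)(z_i/v_i)=z_i/Z$ to the mean cost if $v_i>0$, and nothing otherwise. The task is to flip each $\theta_i$-coin without waiting for a hit when $z_i$ is far above the scale of $W$.

All our lower bounds come from hiding extra mass on a random set. This is a standard device; compare Vence-Nogueira (2026).

**Lemma 2.2.** *Let $Q$ have no atoms, and let $W\in\mathcal C$, $D>0$ and an integer $k\ge2$ be given. Suppose that for every set $A$ with $Q(A)=1/k$ there is $W_A\in\mathcal C$ which agrees with $W$ off $A$ and has $\int_AW_A\,\mathrm dQ\ge D$. Then any perfect sampler for $\mathcal C$, run on $W$, satisfies*
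$$\mathsf E(1-1/k)^T\le\frac Z{Z+D}. \tag{2}$$

**Proof.** Partition $\mathsf X$ into $kN$ cells of equal $Q$-measure. Let $A$ be the union of $N$ cells chosen uniformly at random, independently of the sampler.

A run on $W$ with $T=t$ visits at most $t$ cells. Given that run, it avoids $A$ with probability at least $\binom{kN-t}{N}/\binom{kN}{N}$, read as zero if $kN-t<N$. This tends to $(1-1/k)^t$ as $N\to\infty$.

If the run avoids $A$, then the run on $W_A$ with the same random bits is identical, and so returns a point outside $A$. For each fixed $A$, exactness gives the latter event probability at most $Z/(Z+D)$. Now apply Fatou's lemma. □

### 2.2. A descent algorithm for overdispersed candidates

For known $M>0$ and $1\le K<\infty$, let
$$\mathcal C_\infty=\{W:\ W\le M,\ w\le K\}.$$
Thus $M$ is any upper bound on the weight of the minimal state, and $1/K$ is any lower bound on $\beta_0$.

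Take $z_0=M$, so that $\theta_i=0$ for $i>0$, and put $b=\lceil3K\rceil$. A *short race* at level $i$ runs trials until the first hit, but stops after $b$ trials in any case. It ends in a hit with probability $g_i=1-(1-m_i/z_i)^b$, and in an upper hit with probability $\theta_ig_i$. So it supplies both a $g_i$-coin and a $\theta_ig_i$-coin.

**Descent Algorithm**

1. Set $i=0$.
2. Use Lemma 1.1, with $x=\theta_ig_i$, $y=2/3$ and $\gamma=1/4$, to flip a $\tfrac32\theta_ig_i$-coin.
3. If it shows heads, use Lemma 1.1, with $x=2/3$, $y=g_i$ and $\gamma=1/9$, to flip a $2/(3g_i)$-coin.
4. If both coins show heads, return a draw from $\pi_i$. Otherwise decrease $i$ by one and go to Step 2.

This leads to our first main result.

**Theorem 2.3.** (a) *The Descent Algorithm is a perfect sampler for $\mathcal C_\infty$. There is an absolute constant $C$ such that, for every $W\in\mathcal C_\infty$,*
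$$\mathsf ET\le C\,K\log\Big(1+\frac M{KZ}\Big).$$

(b) *If $Q$ has no atoms and $K\ge2$, then every perfect sampler for $\mathcal C_\infty$ satisfies, for every $W\in\mathcal C_\infty$,*
$$\mathsf ET\ge\frac K3\log\Big(1+\frac M{KZ}\Big).$$

**Proof.** (a) Step 2 is legitimate because $\theta_ig_i\le1/2$. It can give heads only if $\theta_i>0$, and in that case $z_i<2\sup W\le2KZ$. Since both $W$ and $z_i$ are then at most $2KZ$,
$$W\wedge z_i\ \ge\ \frac{Wz_i}{2KZ},\qquad\text{so that}\qquad \frac{m_i}{z_i}\ge\frac1{2K}.$$
It follows that $g_i\ge1-e^{-3/2}>3/4$. Thus Step 3 is legitimate whenever it is reached. Both coins show heads with probability $\theta_i$, and Lemma 2.1 shows that the output has law $\pi$.

By Lemma 1.1, the mean number of short races at a level is bounded by an absolute constant. Each has mean length at most $b\wedge(z_i/m_i)$. Since level $i$ is reached with probability $m_i/Z\le1$, its short races contribute at most a constant times $b\wedge(z_i/Z)$ to $\mathsf ET$. The final draw contributes $z_i/Z$ only if $v_i>0$, and then $z_i/Z\le2K\le b$. As $b\le4K$, we obtain
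$$\mathsf ET\le C'K\sum_{i\le0}1\wedge\frac{2^iM}{KZ}.$$
For $y>0$ we have
$$\log(1+y)-\log(1+y/2)\ge\frac y{2(1+y)}\ge\frac{1\wedge y}4 .$$
Telescoping gives
$$\sum_{i\le0}1\wedge2^iy\le4\log(1+y), \tag{3}$$
and (a) follows.

(b) Let $k=\lfloor K\rfloor$. For $Q(A)=1/k$, let $W_A$ equal $M$ on $A$ and $W$ elsewhere. Its normalizing constant is at least $M/k\ge M/K$, so $W_A\in\mathcal C_\infty$. By Jensen's inequality and (2) with $D=M/k$,
$$(1-1/k)^{\mathsf ET}\le\Big(1+\frac M{kZ}\Big)^{-1}.$$
Since $-\log(1-1/k)\le1/(k-1)$, this gives $\mathsf ET\ge(k-1)\log(1+M/(kZ))$. It remains to note that $k\le K\le3(k-1)$. □

**Remarks.** The bound in (a) never exceeds $CM/Z$. So when $M$ is the weight of the minimal state we recover the mean $1/\beta_0$ of the backward coupling, up to an absolute constant. Now suppose that $M$ is too large by a factor $F$, and that $K$ is of order $1/\beta_0$. The backward coupling then costs $F/\beta_0$, whereas the Descent Algorithm costs order $\log(1+F)/\beta_0$.

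Neither known bound can simply be dropped. Letting $K\to\infty$ in (b) shows that with $M$ alone the order $M/Z$ cannot be improved. Letting $M\to\infty$ shows that $K$ alone does not permit a finite mean.

Earlier optimality results in this setting are expressed through $\beta_0$. Wang (2022) gives the exact convergence rate $1-\beta_0$ of the IMH chain, and Goc and Flamich (2024) prove $\mathsf ET\ge1/\beta_0$ for samplers which select from a stream of candidates. Part (b) shows the additional price of not knowing the scale of $W$.

### 2.3. Candidates that are not overdispersed

Fix $1<p<\infty$ and write $\alpha=1-1/p$. For known $\bar Z>0$ and $K\ge1$, let
$$\mathcal C_p=\{W:\ Z\le\bar Z,\ \mathsf Ew^p\le K^{p-1}\}.$$
The second condition is equivalent to $\|w\|_p\le K^\alpha$, with the norm taken in $L^p(Q)$. It says that the Rényi divergence of order $p$ of $\pi$ from $Q$ is at most $\log K$. For $p=2$ it reads $1+\chi^2(\pi\|Q)\le K$. Below, $C_p$ denotes a constant depending only on $p$, which may change from line to line.

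Take $z_0=K\bar Z$, $\tau=2^{1/(p-1)}K$ and $b=\lceil32\tau\rceil$. Every level may now carry mass, so we guard each with a cheap preliminary coin.

To flip the *gate* at level $i$, draw a uniform variable $U$ and set
$$\ell=\frac{z_i}{8K}\Big(\frac U2\Big)^{1/(p-1)} .$$
If $\ell>\bar Z$, the gate is closed and nothing is evaluated. Otherwise add up the weights of fresh candidates. The gate opens as soon as the sum reaches $b\ell$, and is closed if this has not happened after $b$ candidates. In this subsection $g_i$ denotes the probability that the gate opens.

The event $\ell\le\bar Z$ has the known probability
$$a_i=1\wedge2^{1+(3-i)(p-1)},\qquad\text{and}\qquad\sum_{i>0}a_i<\infty.$$
So when all the gates are flipped independently, there is a highest level $J$ at which this event occurs. It satisfies $\mathsf P(J\le i)=\prod_{k>i}(1-a_k)$, and can be generated without evaluating $W$.

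**Gated Descent Algorithm**

1. Generate $J$ and set $i=J$.
2. Flip the gate at level $i$. If $i=J$, do this conditionally on $\ell\le\bar Z$.
3. If the gate opens, use Lemma 1.1 with $\gamma=1/3$ to flip a $(\theta_i/g_i)$-coin. Use the $\theta_i$-coin of Section 2.1 and fresh, unconditioned flips of the gate.
4. If this coin shows heads, return a draw from $\pi_i$. If it shows tails, or the gate was closed, decrease $i$ by one and go to Step 2.

**Theorem 2.4.** (a) *The Gated Descent Algorithm is a perfect sampler for $\mathcal C_p$. For every $W\in\mathcal C_p$ and every integer $n\ge1$,*
$$\mathsf E(T\wedge n)\le C_p\big\{K\log(1+\bar Z/Z)+K^\alpha n^{1/p}\big\}. \tag{4}$$

(b) *Suppose that $Q$ has no atoms, $Z\le\bar Z/2$ and $\|w\|_p\le K^\alpha/2$. Then every perfect sampler for $\mathcal C_p$ satisfies, for an absolute constant $c>0$ and every integer $n\ge1$,*
$$\mathsf E(T\wedge n)\ge c\min\big\{n,\ K\log(1+\bar Z/Z)+K^\alpha n^{1/p}\big\}.$$

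**Proof.** (a) We consider in turn the bias of the gate, its cost, and the cost of the remaining steps.

*The bias of the gate.* For $z>0$,
$$\mathsf E(W-z)_+\le z^{1-p}\,\mathsf EW^p\le Z(KZ/z)^{p-1}. \tag{5}$$
Put $r_i=(2KZ/z_i)^{p-1}$. Then $\theta_i\le1-m_{i-1}/Z\le r_i$ by (5), so that $\theta_i\le\frac12\wedge r_i$.

Let $\bar W$ be the mean of $b$ independent weights. The gate opens exactly when $\ell\le\bar W\wedge\bar Z$. By (5), the variable $W\wedge\tau Z$ has mean $\mu\ge Z/2$. Its variance is at most $\tau Z\mu\le2\tau\mu^2$, so Chebyshev's inequality gives
$$\mathsf P(\bar W<Z/4)\le8\tau/b\le1/4.$$
Since $\ell\le Z/4$ exactly when $U\le2r_i$, and $U$ is independent of $\bar W$,
$$g_i\ge\tfrac34(1\wedge2r_i)\ge\tfrac32\theta_i .$$
Thus Step 3 is legitimate, and each level succeeds with probability $\theta_i$. By Lemma 2.1, the algorithm halts and its output has law $\pi$.

For an upper bound on $g_i$ we use the inequality of Rosenthal (1970) for independent non-negative variables,
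$$\mathsf E\Big(\sum X_k\Big)^p\le C_p\max\Big\{\sum\mathsf EX_k^p,\ \Big(\sum\mathsf EX_k\Big)^p\Big\}.$$
Since $b\ge K$, it gives $\mathsf E\bar W^p\le C_pZ^p$. Therefore
$$g_i\le2(8K/z_i)^{p-1}\,\mathsf E\bar W^{p-1}\le C_pr_i. \tag{6}$$

*The cost of the gate.* One flip has mean cost at most $a_ib$. Its cost is also at most the number of terms needed for a sum of independent copies of $W\wedge z_i$ to reach $b\ell\le C_pz_i$. The overshoot of that sum is at most $z_i$, so by Wald's identity this number has mean at most $C_pz_i/m_i$.

Let $T_0$ be the total cost of Step 2 over all levels. By (1) and (3), and because $\bar Z/Z\ge1$,
$$\mathsf ET_0\le\sum_i\frac{m_i}Z\min\Big\{a_ib,\ \frac{C_pz_i}{m_i}\Big\}\le C_pK\sum_i a_i\wedge\frac{2^i\bar Z}Z\le C_pK\log(1+\bar Z/Z).$$

*The remaining cost.* Let $N_i$ be the cost of Steps 3 and 4 at level $i$. By (6), $\mathsf P(N_i>0)\le C_pr_i$. Step 3 is performed with probability $g_im_i/Z$. It then uses at most $456/g_i$ flips on average, each of mean cost at most $C_pz_i/m_i$. Adding the final draw, we get $\mathsf EN_i\le C_pz_i/Z$.

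With $y_i=z_i/(KZ)$, these two bounds give
$$\sum_i\mathsf E(N_i\wedge n)\le C_p\sum_i\min\{ny_i^{1-p},\ Ky_i\}\le C_pK(n/K)^{1/p}.$$
The last step sums two geometric series, split at $y_i=(n/K)^{1/p}$. Since $T\wedge n\le T_0+\sum_iN_i\wedge n$, this proves (4).

(b) The hypothesis forces $K\ge2$, because $\|w\|_p\ge1$. For $Q(A)=1/k$, put $W_A=W+kD\,1_A$. Its normalizing constant is $Z+D$, and
$$\|W_A\|_p\le\|W\|_p+k^\alpha D. \tag{7}$$

First take $k=\lfloor K\rfloor$ and $D=\bar Z-Z$. By (7), $W_A\in\mathcal C_p$. Since $(1-1/k)^k\ge1/4$, (2) and Markov's inequality give
$$\mathsf P(T\le t)\le4^{t/k}Z/\bar Z.$$
At $t=\frac k4\log_2(\bar Z/Z)$ the right side equals $(Z/\bar Z)^{1/2}\le2^{-1/2}$. Hence, for an absolute constant $c'>0$,
$$\mathsf E(T\wedge n)\ge c'\min\{n,\ K\log(1+\bar Z/Z)\}. \tag{8}$$
This proves (b) when $n<K$.

For $n\ge K$, take $k=n$ and $D=\frac12(K/n)^\alpha Z$. Then $Z+D\le\bar Z$, and (7) gives $\|W_A\|_p\le K^\alpha Z$. So again $W_A\in\mathcal C_p$, and by (2),
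$$\frac{\mathsf E(T\wedge n)}n\ge1-\mathsf E(1-1/n)^T\ge\frac D{Z+D}\ge\frac13\Big(\frac Kn\Big)^\alpha .$$
Together with (8), this proves (b). □

**Remarks.** Dividing (4) by $n$ bounds $\mathsf P(T\ge n)$. In particular, the median of $T$ is at most of order $K\log(1+\bar Z/Z)$, however small $\beta_0$ may be.

On the integers, an increasing concave function $f$ with $f(0)=0$ is a non-negative combination of the functions $t\wedge n$ and $t$. So at the targets in (b), the one algorithm minimizes every such $\mathsf Ef(T)$ up to a factor depending only on $p$. Part (b) also shows that no perfect sampler for $\mathcal C_p$ has finite mean at these targets.

Liu and Verdú (2018) relate moments of the index of a selected candidate to Rényi divergences, in a setting where both distributions are fully known. Here no integral of $W$ can be computed. Vence-Nogueira (2026) achieves finite mean with unbounded weights when $Q$ is Gaussian and $\log W$ is Lipschitz, also by correcting the errors of preliminary estimates. Part (b) shows that some such structure, beyond a moment bound, is needed for that.

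### 2.4. The constant in the tail

For large $n$ the optimal tail can be identified exactly. For $W\in\mathcal C_p$, put
$$\Delta=K^{p-1}-\mathsf Ew^p,\qquad c_*(W)=\frac{\Delta^{1/p}}{\Gamma(1/p)} .$$

**Theorem 2.5.** (a) *For each $\gamma>0$ there is a perfect sampler for $\mathcal C_p$ such that, for every $W\in\mathcal C_p$,*
$$\limsup_{n\to\infty}n^\alpha\,\mathsf P(T>n)\le c_*(W)+\gamma\bar Z/Z .$$

(b) *If $Q$ has no atoms, then every perfect sampler for $\mathcal C_p$ satisfies, for every $W\in\mathcal C_p$ with $Z<\bar Z$,*
$$\limsup_{n\to\infty}n^\alpha\,\mathsf P(T>n)\ge c_*(W).$$

**Proof.** Part (a) is proved in the Appendix. For (b) we may assume $\Delta>0$. Fix $0<\Delta'<\Delta$. For $Q(A)=1/k$, let $W_A$ equal $Z(k\Delta')^{1/p}$ on $A$ and $W$ elsewhere. Its integral over $A$ is $D=Z\Delta'^{1/p}k^{-\alpha}$.

By Hölder's inequality, $\int_AW\,\mathrm dQ\le\|W\|_pk^{-\alpha}$. Hence $\mathsf EW_A\to Z<\bar Z$ as $k\to\infty$, uniformly in $A$. Also
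$$\mathsf EW_A^p\le Z^p\{K^{p-1}-(\Delta-\Delta')\}.$$
So for large $k$ every $W_A$ lies in $\mathcal C_p$, and (2) gives
$$\liminf_{k\to\infty}k^\alpha\{1-\mathsf E(1-1/k)^T\}\ge\Delta'^{1/p}.$$

On the other hand, if $\limsup n^\alpha\mathsf P(T>n)=u<\infty$, then
$$1-\mathsf E(1-1/k)^T=\frac1k\sum_{n\ge0}(1-1/k)^n\,\mathsf P(T>n)\le(u+o(1))\,\Gamma(1-\alpha)\,k^{-\alpha}.$$
Since $1-\alpha=1/p$, we get $u\ge\Delta'^{1/p}/\Gamma(1/p)$. Let $\Delta'\uparrow\Delta$. □

**Remark.** The constant is governed by the part $\Delta$ of the moment bound that the target leaves unused, since this limits the mass that could still be hidden. The theorem identifies $c_*(W)$ as an infimum over samplers. We do not claim that one sampler attains it at every target, or that the sampler in (a) also satisfies (4).

## 3. Implementation and examples

The algorithms need only draws from $Q$, evaluations of $W$ and uniform random numbers. We assume exact real arithmetic and count only evaluations. The constants have not been optimized, and the comparisons below are analytic rather than numerical.

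In contrast with rejection sampling, the running time may depend on the output. Abandoning long runs can therefore introduce bias.

### 3.1. Example: a density on the cube

Let $Q$ be uniform on $\{-1,1\}^d$, and let $W=(\sum_{k=1}^N c_k\chi_k)^2$. Here the $\chi_k$ are distinct products of coordinates, and $|c_k|\le1$. Suppose that $N$ is known, but that $W$ is available only through evaluation. Finding the minimal state is a maximization over $2^d$ points.

By orthogonality $Z=\sum c_k^2$, and by the Cauchy–Schwarz inequality $W\le NZ$. So we may take $K=N$ and $M=N^2$. The backward coupling with this $M$ has mean cost $N^2/Z$. Theorem 2.3(a) gives $O(N\log(1+N/Z))$.

### 3.2. Example: a high-dimensional tilt

Let $Q$ be uniform on $[0,1]^d$ and let $W=e^f$, where changing one coordinate changes $f$ by at most $c/\sqrt d$, for a known $c>0$. The bounded differences inequality (McDiarmid, 1989) gives $\mathsf Ee^{2(f-\mathsf Ef)}\le e^{c^2/2}$. Since $Z\ge e^{\mathsf Ef}$, we may take $p=2$ and $K=e^{c^2/2}$.

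A single evaluation, at any point $y$, gives $\bar Z=\exp(f(y)+c\sqrt d)$, and $\bar Z/Z\le e^{2c\sqrt d}$. For fixed $c$, Theorem 2.4(a) therefore yields an exact draw in median time $O(\sqrt d)$.

For comparison, take $f(y)=c\sum_k y_k/\sqrt d$. Then $1/\beta_0=\exp(c\sqrt d/2+O(1))$, and the backward coupling has a median of this order even when the minimal state is known. The gain here is in the quantiles of $T$, not in its mean.

### 3.3. Example: a candidate with light tails

Let $\pi$ be standard normal, and let $Q$ be centred normal with variance $3/4$. Then $\beta_0=0$, so the backward coupling does not apply. However, $\mathsf Ew^2=3\sqrt2/4$, so the target lies in $\mathcal C_2$ with $K=2$ and any $\bar Z>Z$. By Theorem 2.5, the optimal constant in the $n^{-1/2}$ tail at this target, among perfect samplers for that class, is $(2-3\sqrt2/4)^{1/2}/\Gamma(1/2)\approx0.547$.

## Appendix A. A sampler approaching the optimal constant

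We prove Theorem 2.5(a). The sampler looks for large weights using searches of heavy-tailed random length, a device borrowed from the Bernoulli factory for fractional powers (Wästlund, 1999; Mendo, 2019).

Multiply $h$ and $\bar Z$ by a constant so that $K^\alpha\bar Z=1$. Then
$$\mathsf EW^p\le(Z/\bar Z)^p\le1,\qquad S:=(Z/\bar Z)^p-\mathsf EW^p=Z^p\Delta\in[0,1].$$
Fix $\eta\in(0,1)$. Constants $C$ may now depend on $p$, $K$ and $\eta$.

Let $\rho(\mathrm dx)=\alpha x^{-1-\alpha}\,\mathrm dx/\Gamma(1/p)$ on $(0,\infty)$, so that
$$\rho(x,\infty)=\frac{x^{-\alpha}}{\Gamma(1/p)},\qquad\int_0^\infty(1-e^{-y})\,\rho(\mathrm dy)=1 .$$
Choose an integer $a\ge1$ such that the part of this integral over $[2^{-ap},\eta^p2^{ap}]$ is at least $1/(1+\eta)$. Then choose an integer $L\ge(2a+1)/\eta$. For $j\ge a$, define
$$B_j=\{2^j\le W<2^{j+L}\},\qquad\varepsilon_j=Q(B_j),\qquad H_j=\mathsf E[W;B_j].$$

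**The pilot.** Put $\ell_j=2^{j/(2p)}$ and $S_j=(Z/\bar Z)^p-\mathsf E[W^p;W<\ell_j]$. Then $S_j\ge\mathsf E[W^p;B_j]$, and $S_j\to S$.

Draw $2^j$ fresh weights. Let $\hat Z$ be the smaller of $\bar Z$ and the sample mean of $W1_{\{W<\ell_j\}}$. Let $\hat V$ be the sample mean of $W^p1_{\{W<\ell_j\}}$, and put $\hat S=(\hat Z/\bar Z)^p-\hat V\le1$. Bounding the truncation bias and the two standard deviations gives
$$\mathsf E|\hat S-S_j|\le\frac p{\bar Z}\big(\ell_j^{1-p}+\ell_j2^{-j/2}\big)+2^{-j/4}.$$
The right side does not involve $W$ and tends to zero. Choose $j_0\ge a$ so that it is at most $\eta^p$ for all $j\ge j_0$.

The pilot shows heads with conditional probability $(\eta+\hat S_+^{1/p})/(1+\eta)$. Its bias is thus $g_j/(1+\eta)$, where we now write $g_j=\eta+\mathsf E\hat S_+^{1/p}$. Using $|x_+^{1/p}-y_+^{1/p}|\le|x-y|^{1/p}$ and Jensen's inequality, we have for $j\ge j_0$
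$$\max\{\eta,\ \mathsf E[W^p;B_j]^{1/p}\}\le g_j\le S_j^{1/p}+2\eta. \tag{9}$$

**The search.** Let $\Lambda_j=[2^{(j-a)p},2^{(j+L+a)p}]$ and $\rho_j=\rho(\Lambda_j)$. Draw $x$ from $\rho$ conditioned on $\Lambda_j$, and evaluate $\lceil x\rceil$ fresh candidates. The search succeeds if one of them lies in $B_j$. This has probability $\Phi_j/\rho_j$, where
$$\Phi_j=\int_{\Lambda_j}\{1-(1-\varepsilon_j)^{\lceil x\rceil}\}\,\rho(\mathrm dx).$$
Direct integration gives the first two of the following bounds, and the third follows from the second:
$$\rho_j\le C2^{-j(p-1)},\qquad\int_{\Lambda_j}\lceil x\rceil\,\rho(\mathrm dx)\le C2^j,\qquad\Phi_j\le C2^j\varepsilon_j. \tag{10}$$

**Lemma A.1.** *For $j\ge j_0$ and $W\in\mathcal C_p$, we have $H_j\le(1+\eta)g_j\Phi_j$.*

**Proof.** Let $F(\varepsilon)=\int_{\Lambda_j}(1-e^{-\varepsilon x})\,\rho(\mathrm dx)$. This function is concave, $F(0)=0$, and $\Phi_j\ge F(\varepsilon_j)$. By Markov's inequality, $\varepsilon_j\le2^{-jp}$.

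Put $\varepsilon_*=(\eta2^{-j-L})^p$. For $\varepsilon_*\le\varepsilon\le2^{-jp}$, the interval $\varepsilon\Lambda_j$ contains $[2^{-ap},\eta^p2^{ap}]$. The substitution $y=\varepsilon x$ then gives $F(\varepsilon)\ge\varepsilon^\alpha/(1+\eta)$. We consider two cases.

*Case (i): $\varepsilon_j\ge\varepsilon_*$.* By Hölder's inequality and (9),
$$H_j\le g_j\varepsilon_j^\alpha\le(1+\eta)g_j\Phi_j.$$

*Case (ii): $\varepsilon_j<\varepsilon_*$.* By concavity,
$$(1+\eta)\Phi_j\ge\varepsilon_j\varepsilon_*^{-1/p}=2^{j+L}\varepsilon_j/\eta\ge H_j/\eta,$$
and $g_j\ge\eta$ by (9). □

**The algorithm.** Gate $j$ now consists of the pilot, followed by a search if the pilot shows heads. It opens if the search succeeds, which has overall probability $G_j=g_j\Phi_j/((1+\eta)\rho_j)$. Put $c_j=(1+\eta)^3\rho_j$, and increase $j_0$ so that $c_j\le1$ for $j\ge j_0$. By Lemma A.1,
$$H_j\le c_jG_j/(1+\eta). \tag{11}$$

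We use two further coins.

- The first draws $Y\sim Q$ and shows heads with probability $2^{-j-L}W(Y)1_{B_j}(Y)$. Its bias is $2^{-j-L}H_j$ and its cost is one.
- The second flips gate $j$ with probability $2^{-j-L}c_j$, and shows heads only if the gate is flipped and opens. Its bias is $2^{-j-L}c_jG_j$, and by (10) its mean cost is at most $C$.

Every point with $W\ge2^{j_0+L}$ lies in exactly $L$ of the sets $B_j$, $j\ge j_0$, and no point lies in more. Hence
$$W_*=W-\frac1L\sum_{j\ge j_0}W1_{B_j}\quad\text{satisfies}\quad0\le W_*\le2^{j_0+L}.$$
Let $R=2^{j_0+L}+L^{-1}\sum_{j\ge j_0}c_j$, which is finite by (10). Repeat the following round until it returns a point.

1. Choose the symbol $*$ with probability $2^{j_0+L}/R$, or an index $j\ge j_0$ with probability $c_j/(LR)$.
2. If $*$ was chosen, draw $Y\sim Q$ and return it with probability $2^{-j_0-L}W_*(Y)$.
3. If $j$ was chosen, flip gate $j$.
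4. If the gate opens, apply Lemma 1.1 to the two coins above to flip an $H_j/(c_jG_j)$-coin. This is legitimate by (11). On heads, flip the first coin until it shows heads, and return its $Y$.

The points returned through $*$ have sub-probability law $W_*Q/R$. Those returned through $j$ have sub-probability law $W1_{B_j}Q/(LR)$. These add up to $WQ/R$. So each round succeeds with probability $Z/R\in(0,1)$, and the final output has law $\pi$.

**The cost of a round.** Write the cost as $N=N_1+N_2+N_3$. Here $N_1$ is the cost of Step 2 or of the pilot in Step 3, $N_2$ is the cost of the search in Step 3, and $N_3$ is the cost of Step 4.

Since $p-1>\alpha$, (10) gives
$$\mathsf P(N_1>n)\le C\sum_{2^j>n}\rho_j=O(n^{1-p})=o(n^{-\alpha}).$$

Step 4 is performed with index $j$ with probability $c_jG_j/(LR)\le C2^j\varepsilon_j$. The quotient coin then costs at most $C2^j/(c_jG_j)$ on average. The final draw occurs with overall probability $H_j/(LR)$ and has mean cost $2^{j+L}/H_j$. So index $j$ contributes at most $C2^j$ to the mean of $N_3$. Applying Markov's inequality for each $j$,
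$$\mathsf P(N_3>n)\le C\sum_j2^j(\varepsilon_j\wedge n^{-1}).$$
Because $\mathsf EW^p<\infty$, for any $\kappa>0$ we have $\varepsilon_j\le\kappa2^{-jp}$ for all large $j$. Splitting the sum at $2^j=(\kappa n)^{1/p}$ bounds it by $C\kappa^{1/p}n^{-\alpha}+O(1/n)$. Hence $\mathsf P(N_3>n)=o(n^{-\alpha})$.

For the search we have, for integer $n$,
$$\mathsf P(N_2>n)=\frac{(1+\eta)^2}{LR}\sum_{j\ge j_0}g_j\,\rho\big(\Lambda_j\cap(n,\infty)\big).$$
Each $x$ lies in at most $L+2a+1\le(1+\eta)L$ of the intervals $\Lambda_j$. Only large $j$ contribute when $n$ is large, and $\limsup_j g_j\le S^{1/p}+2\eta$ by (9). Thus
$$\limsup_{n\to\infty}n^\alpha\,\mathsf P(N_2>n)\le\frac{A_\eta}R,\qquad A_\eta=\frac{(1+\eta)^3(S^{1/p}+2\eta)}{\Gamma(1/p)} .$$
For $0<u<1/2$, the event $N>n$ implies $N_2>(1-2u)n$, $N_1>un$ or $N_3>un$. Letting $u\downarrow0$ shows that the same bound holds for $N$.

**The total cost.** The number $\nu$ of rounds is geometric with mean $R/Z$. Fix $u\in(0,1)$. If $T>n$, then either some round costs more than $(1-u)n$, or two rounds each cost more than $un/\nu$.

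By Wald's identity, the first event has probability at most $(R/Z)\,\mathsf P(N>(1-u)n)$.

Given $\nu$, the rounds are independent, and each cost is distributed as $N$ conditioned on failure or on success. Both conditional tails are $O(x^{-\alpha})$, with a constant depending on the target. The second event therefore has probability $O(n^{-2\alpha}\,\mathsf E\nu^{2+2\alpha})=o(n^{-\alpha})$.

Letting $u\downarrow0$, and using $S\le1$ and $\Gamma(1/p)\ge1$, we conclude that
$$\limsup_{n\to\infty}n^\alpha\,\mathsf P(T>n)\le\frac{A_\eta}Z\le\frac{S^{1/p}+23\eta}{Z\,\Gamma(1/p)}\le c_*(W)+23\eta K^\alpha\frac{\bar Z}Z .$$
Taking $\eta$ with $23\eta K^\alpha\le\gamma$ proves Theorem 2.5(a). □
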